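# How much one probe vector can certify about a log-determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the one-sample strategy of Cortinovis and Toni for preconditioned log-determinants can be improved. Let $M$ be an $n\times n$ symmetric positive definite matrix that is not a multiple of the identity. We show that the quadratic forms $u^TM^tu$, $t\in\mathbb R$, of a single random unit vector give a confidence interval for $\log\det M$ with exactly the prescribed coverage. Given bounds on the spectrum, $m$ Lanczos steps give a conservative version. Once $m$ exceeds an explicit bound, its expected length at a fixed confidence level is $O(\sigma)$, where $\sigma/\sqrt2$ is the Frobenius norm of the traceless part of $\log M$. Conversely, if $n$ is large and $m\le\sqrt n$, every $90\%$ confidence interval based on one $m$-step Lanczos run has expected length at least of order $\sigma$, on every spectrum. If the spectral norm of the traceless part is $o(\sigma/m)$ and the quadrature error is negligible, the constants also match: one probe can certify a tolerance asymptotically above $\sigma$ times the usual Gaussian quantile, and cannot do so below it with probability tending to one.

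## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite and let $P$ be a symmetric positive definite (SPD) preconditioner with known determinant. Then

$$\log\det(A+I)=\log\det P+\log\det M,\qquad M:=P^{-1/2}(A+I)P^{-1/2},$$

so it remains to approximate $L=L(M):=\log\det M$. The one-sample strategy of Cortinovis and Toni [8] builds $P$ from a Nyström approximation, draws one standard Gaussian vector $w$, and evaluates $w^T\log(M)w$ with $m$ Lanczos steps. For a fixed $M$ and an exact quadratic form, its mean squared error is $2\|\log M\|_F^2$.

This leaves two questions. First, that norm is unknown, and one sample has no sample variance. Can the probe certify its own accuracy? Second, the Lanczos run produces $2m+1$ numbers. Can another function of them do better?

Unless stated otherwise, $M$ is any SPD matrix that is not a multiple of the identity, with eigenvalues $\mu_1,\dots,\mu_n$. We set

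$$\xi_i:=\log\mu_i-\frac Ln,\qquad \sigma^2:=2\sum_{i=1}^n\xi_i^2=2\|\log M\|_F^2-\frac{2L^2}{n},\qquad \rho:=\frac{\max_i|\xi_i|}{\sigma}.$$

Note that $(2n)^{-1/2}\le\rho\le2^{-1/2}$, and that $\rho$ is small when many eigenvalues contribute to $\sigma$. We write $u:=w/\|w\|$, and $\widehat L:=n\,u^T\log(M)u$ for Girard's normalized estimator [12]. The standard normal distribution function is $\Phi$, and $z_\alpha:=\Phi^{-1}(\alpha)$. The letter $C$ denotes absolute constants. Arithmetic is exact and $m\ge1$.

### 1.1. Contributions

We construct a function of $u$ and $L$ whose distribution is uniform on $(0,1)$, whatever the matrix $M$. Inverting it gives an **exact confidence interval from one probe** (Theorem 2.1). If an interval containing the spectrum is known, Gauss–Radau quadrature gives a computable version with at least the same coverage, for every $m$ and without further matrix-vector products. Once $m$ satisfies the bound (3.4), its expected length at level $1-\delta$ is at most $2\sigma(3+\log(2/\delta))$ (Theorem 3.4).

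We then prove two lower bounds for arbitrary randomized functions of one Lanczos run.

- **Every spectrum.** If $n\ge\max\{n_0,m^2\}$, for an absolute constant $n_0$, every $90\%$ confidence interval has length at least $c\sigma$ with probability at least $0.4$ (Theorem 4.4).
- **The sharp constant.** If $m\rho\to0$, no method can certify a tolerance asymptotically below $z_{1-\delta/2}\,\sigma$ with probability tending to one. When the quadrature error is negligible, in the sense of Theorem 3.4(b), our interval certifies every tolerance asymptotically above this value (Theorem 4.6).

Both bounds hold even if the method is told the eigenvalues of $M$ and lacks only their multiplicities. Thus, when $m\rho\to0$, the only certifiable gain over the error $\sqrt2\|\log M\|_F$ of [8] is the one obtained by normalizing the probe. The bounds do not cover block methods, or methods that extract further information from the Nyström sketch, such as [16].

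### 1.2. Relation with existing literature

The log-det-ective algorithm of [8] uses a heuristic test to choose between two allocations of the budget. Here "enough" refers instead to a prescribed tolerance and failure probability.

Existing error bars for stochastic trace estimation come from concentration inequalities [1, 7], from extremal tail bounds that use norms of the matrix [14], or from a normal approximation with many samples [3]. For a spectral projector, the quadratic form has a Beta distribution, a fact used in [4]; Theorem 2.1 reduces to this when $M$ has two distinct eigenvalues. We are not aware of an earlier exact interval for a general spectrum. Its proof conditions on the orbit of a group action, an idea that goes back to Fisher [11] and is used for sampling in [15]. Bracketing quadratic forms by Gauss–Radau rules is classical [1, 13].

Wimmer, Wu and Zhang [20] showed that random orthonormal probes minimize the worst-case variance among linear, nonadaptive, unbiased trace estimators. The lower bounds in [5, 9, 17] allow more general matrix-vector algorithms than we do, but concern specially constructed matrices. Ours concern one Lanczos run, hold at each given spectrum, and identify the constant in the error when $m\rho\to0$.

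Like [5, 9], we compare matrices that differ in their multiplicities. Since the given eigenvalues may all be simple, we delete and duplicate them at random. We control the effect by combining Lindeberg's replacement method, the splitting of a density as in [2], and a leverage score argument from [6]. The final step is Le Cam's method; see [19].

### 1.3. Outline

Section 2 constructs the interval from exact quadratic forms. Section 3 treats the Lanczos version and bounds its length. Section 4 proves the lower bounds, and Section 5 applies the results to the preconditioners of [8].

## 2. An exact interval in the idealized case

Suppose that we can evaluate $\varphi(t):=u^TM^tu$ for all real $t$. For a candidate value $x$ of the log-determinant, define

$$J_\pm(x):=\int_{\pm t>0}e^{tx/2}\varphi(t)^{-n/2}\,dt,\qquad F(x):=\frac{J_+(x)}{J_+(x)+J_-(x)}.\tag{2.1}$$

Almost surely, $u$ has a nonzero component in every eigenspace. Then $\varphi(t)$ is of order $\mu_{\max}^t$ as $t\to\infty$ and of order $\mu_{\min}^t$ as $t\to-\infty$. Hence both integrals are finite precisely when $n\log\mu_{\min}<x<n\log\mu_{\max}$, a range that contains $L$. On this range $F$ increases continuously and strictly from $0$ to $1$. We extend it by $0$ and $1$ outside, and put $L_\alpha:=F^{-1}(\alpha)$ for $\alpha\in(0,1)$.

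**Theorem 2.1.** *For every SPD matrix $M$ that is not a multiple of the identity, $F(L)$ is uniformly distributed on $(0,1)$. In particular, for every $\delta\in(0,1)$,*

$$\mathbb P\big(L_{\delta/2}\le\log\det M\le L_{1-\delta/2}\big)=1-\delta.$$

*Proof.* The matrix $B:=e^{-L/n}M$ has determinant one. Define

$$u_s:=\frac{B^{s/2}u}{\|B^{s/2}u\|},\qquad g_u(t):=(u^TB^tu)^{-n/2},\qquad G(u):=\int_{\mathbb R}g_u,\qquad H(u):=\frac1{G(u)}\int_0^\infty g_u.$$

Then $H(u)=F(L)$. For a nonnegative measurable function $h$ on the sphere, substitute $w=B^{s/2}y$ in the Gaussian integral for $\mathbb E[h(w/\|w\|)]$ and integrate out $\|y\|$. This gives

$$\mathbb E[h(u)]=\mathbb E[h(u_s)\,g_u(s)].\tag{2.2}$$

From the definitions, $g_{u_s}(t)=g_u(s+t)/g_u(s)$. Therefore

$$H(u_s)=\frac1{G(u)}\int_s^\infty g_u,\qquad \frac{g_{u_s}(-s)}{G(u_s)}=\frac1{G(u)}.\tag{2.3}$$

Let $f\ge0$ be measurable on $(0,1)$. By the first identity, $s\mapsto H(u_s)$ decreases from $1$ to $0$ with derivative $-g_u(s)/G(u)$. Changing variables and using the second identity, we get, almost surely,

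$$\int_0^1f=\int_{\mathbb R}f(H(u_s))\,\frac{g_{u_s}(-s)}{G(u_s)}\,g_u(s)\,ds.$$

Take expectations and apply (2.2) for each $s$:

$$\int_0^1f=\int_{\mathbb R}\mathbb E\Big[f(H(u))\frac{g_u(-s)}{G(u)}\Big]ds=\mathbb E[f(H(u))].\qquad\square$$

**Remark 2.2.** Let $\log M$ be a projector of rank $k$, and let $Y:=u^T\log(M)u$. The substitution $y=Ye^t/(1-Y+Ye^t)$ shows that $F(x)$ is the mass that the $\mathrm{Beta}(x/2,(n-x)/2)$ distribution gives to $(Y,1)$. At $x=k$, Theorem 2.1 recovers the known distribution of $Y$.

## 3. Using the Lanczos method

### 3.1. A computable interval

Let $\nu$ be the spectral measure of $M$ at $u$, so that $\varphi(t)=\int\lambda^t\,d\nu(\lambda)$. Assume that the spectrum lies in a known interval $[a,b]$ with $a>0$.

After $m$ steps, the Lanczos method returns a tridiagonal matrix $T_m$ and the next off-diagonal entry $\beta_m$. These determine the two $(m+1)$-point Gauss–Radau rules $\nu_a$ and $\nu_b$, with a prescribed node at $a$ and at $b$, respectively. If the iteration terminates within $m$ steps, we set $\nu_a=\nu_b=\nu$. We use two standard facts [13, Chapter 6]:

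- Both rules are probability measures on $[a,b]$ with the same moments as $\nu$ up to degree $2m$.
- If $f^{(2m+1)}$ has constant sign on $[a,b]$, then $\int f\,d\nu$ lies between $\int f\,d\nu_a$ and $\int f\,d\nu_b$.

The second fact applies to $f(\lambda)=\lambda^t$ for every real $t$. Let $\varphi_{\min}(t)\le\varphi(t)\le\varphi_{\max}(t)$ be the smaller and the larger quadrature value. Define $\underline F$ by (2.1), using $\varphi_{\max}$ in $J_+$ and $\varphi_{\min}$ in $J_-$. Define $\overline F$ by the opposite choice. Then $\underline F\le F\le\overline F$.

Each rule has positive variance, hence at least two nodes. As in Section 2, it follows that $\underline F$ and $\overline F$ each increase continuously and strictly from $0$ to $1$ on an interval, and we extend them by $0$ and $1$. We put

$$\underline L_\alpha:=\overline F^{\,-1}(\alpha),\qquad \overline L_\alpha:=\underline F^{-1}(\alpha),\qquad \mathcal I_m:=\big[\underline L_{\delta/2},\,\overline L_{1-\delta/2}\big].$$

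For a multiple of the identity, the iteration terminates after one step, and we set all these limits equal to $n\log T_1=L$. Otherwise $\underline L_\alpha\le L_\alpha\le\overline L_\alpha$, and Theorem 2.1 gives the following.

**Corollary 3.1.** *For every $m\ge1$ and every SPD matrix with spectrum in $[a,b]$, we have $\mathbb P(L\le\overline L_\alpha)\ge\alpha$ and $\mathbb P(L\in\mathcal I_m)\ge1-\delta$.*

Consequently, the following algorithm returns a number farther than $\tau$ from $L$ with probability at most $\delta$.

> **Algorithm 1** (certified one-sample strategy)
>
> **Input:** $M$, spectral bounds $a,b$, number of steps $m$, tolerance $\tau$, failure probability $\delta$.
>
> 1. Run $m$ Lanczos steps from one Gaussian vector.
> 2. Form the two Gauss–Radau rules and compute $\mathcal I_m$ by scalar integration and root finding.
> 3. If $|\mathcal I_m|\le2\tau$, return the midpoint of $\mathcal I_m$. Otherwise, abstain.

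**Remark 3.2.** If $M\succeq I$, we may take $a=1$ and obtain $b$ from the same run, following Dixon [10]. For $\delta'\in(0,1)$, set

$$b:=1+\big(n\,u^T(M-I)^{2m}u/\delta'^2\big)^{1/(2m)}.$$

Then $b\ge\mu_{\max}$ unless the component of $u$ along a fixed top eigenvector has modulus below $\delta'/\sqrt n$. This has probability at most $\delta'$. Whenever $b\ge\mu_{\max}$, the interval $\mathcal I_m$ contains the exact interval, so its coverage is at least $1-\delta-\delta'$.

### 3.2. Analysis of the length

Let $[a,b]$ be deterministic, and define

$$\kappa:=\frac ba,\qquad r:=\frac{\sqrt{\kappa+1}+1}{\sqrt{\kappa+1}-1},\qquad \varepsilon_m:=(1+\sigma)\,\kappa^{5+6/\sigma}\,r^{2-2m},\qquad V:=\frac{2n}{\sigma^2}\operatorname{Var}_\nu(\log\lambda).$$

Since $\operatorname{Var}_\nu(\log\lambda)\le u^T(\log M-\frac LnI)^2u$, we have $\mathbb E[V]\le1$. For $\nu'\in\{\nu,\nu_a,\nu_b\}$, consider the convex function

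$$\psi_{\nu'}(s):=\frac n2\log\int\lambda^{2s/\sigma}\,d\nu'(\lambda)-\frac{s\widehat L}{\sigma}.$$

With $t=2s/\sigma$ and $x=\widehat L+\sigma z$, the integrand of (2.1), evaluated with $\nu'$, becomes

$$\exp\big(zs-\psi_{\nu'}(s)\big).\tag{3.1}$$

**Lemma 3.3.** *We have $\psi_\nu(0)=\psi_\nu'(0)=0$. For all real $s$ and $\nu'\in\{\nu_a,\nu_b\}$,*

$$Ve^{-4\rho|s|}\le\psi_\nu''(s)\le Ve^{4\rho|s|},\tag{3.2}$$

$$|\psi_{\nu'}(s)-\psi_\nu(s)|\le V\,(\sigma|s|+s^2)\,\kappa^{5+6|s|/\sigma}\,r^{2-2m}.\tag{3.3}$$

*Proof.* The values at zero follow from the definition of $\widehat L$. Put $t=2s/\sigma$. Then $\psi_\nu''(s)$ is $2n/\sigma^2$ times the variance of $\log\lambda$ under the probability measure proportional to $\lambda^t\,d\nu$. The density of this measure with respect to $\nu$ lies between $e^{-4\rho|s|}$ and $e^{4\rho|s|}$. Since a variance is the minimum mean squared distance from a constant, (3.2) follows.

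For (3.3), let $c:=\int\lambda\,d\nu$ and $f(\lambda):=(\lambda/c)^t$. Consider the Bernstein ellipse with foci $a,b$ and parameter $r$, the rate that also appears in [7]. Its left vertex is $a/\kappa$, and on and inside it $a/\kappa\le|\lambda|\le b\kappa$. There,

$$|f''(\lambda)|\le K:=|t|(1+|t|)\,\kappa^{2|t|+2}a^{-2}.$$

Write $f(\lambda)=f(c)+f'(c)(\lambda-c)+(\lambda-c)^2g(\lambda)$. The function $g$ is analytic with $|g|\le K/2$ in the ellipse. By Bernstein's theorem [18, Theorem 8.2], a polynomial of degree $2m-2$ approximates $g$ on $[a,b]$ with error at most

$$\frac{Kr^{2-2m}}{r-1}\le\frac{K\sqrt\kappa}{2}\,r^{2-2m}.$$

The moments of $\nu$ and $\nu'$ agree up to degree $2m$, so

$$\Big|\int f\,d\nu'-\int f\,d\nu\Big|\le\operatorname{Var}_\nu(\lambda)\,K\sqrt\kappa\,r^{2-2m}.$$

Both integrals are at least $\kappa^{-|t|}$. Moreover, $\operatorname{Var}_\nu(\lambda)\le b^2\operatorname{Var}_\nu(\log\lambda)=b^2V\sigma^2/(2n)$. Hence

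$$|\psi_{\nu'}(s)-\psi_\nu(s)|\le\tfrac14V\sigma^2|t|(1+|t|)\,\kappa^{3|t|+9/2}\,r^{2-2m},$$

which implies (3.3). $\square$

Limits below refer to sequences of problems in which $n,M,m,a,b$ and $\tau$ may vary, while $\alpha$ and $\delta$ are fixed. We write $o_{\mathbb P}(1)$ for a term that tends to zero in probability.

**Theorem 3.4.** *Let the spectrum of $M$ lie in $[a,b]$.*

*(a) If $\varepsilon_m\le1$, then $\mathbb E|\mathcal I_m|\le2\sigma\big(3+\log(2/\delta)\big)$.*

*(b) If $\rho\to0$, $\varepsilon_m\to0$ and $\log\kappa=O(\sigma)$, then $(\widehat L-L)/\sigma$ converges in distribution to $\mathcal N(0,1)$, and both $\underline L_\alpha$ and $\overline L_\alpha$ equal $\widehat L+\sigma(z_\alpha+o_{\mathbb P}(1))$.*

*Proof.* (a) By (3.2) and $4\rho\le2\sqrt2$, for $|s|\le1$ we have

$$\psi_\nu(s)\le V\int_0^1(1-y)e^{2\sqrt2y}\,dy\le2V.$$

By (3.3), $|\psi_{\nu'}(s)-\psi_\nu(s)|\le V|s|$ on the same range. Thus $\psi_{\nu'}(s)\le2V+V|s|$ on $[-1,1]$. Also $|\psi_{\nu'}'(0)|\le V$, so convexity gives $\psi_{\nu'}(s)\ge-V|s|$ on all of $\mathbb R$.

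These bounds hold for both rules. By (3.1), for $z>V$ the integrals defining $\underline F(\widehat L+\sigma z)$ satisfy

$$\frac{J_+}{J_-}\ge\frac{e^{-2V}\int_0^1e^{(z-V)s}\,ds}{\int_{-\infty}^0e^{(z-V)s}\,ds}=e^{-2V}\big(e^{z-V}-1\big).$$

For $z=3V+\log(2/\delta)$ this is at least $2/\delta-1$, so $\overline L_{1-\delta/2}\le\widehat L+\sigma z$. Symmetrically, $\underline L_{\delta/2}\ge\widehat L-\sigma z$. Now use $\mathbb E[V]\le1$.

(b) Let $y_1,\dots,y_n$ be the squared coordinates of $w$ in an eigenbasis. They are independent $\chi_1^2$ variables. Since $\rho\to0$, Lyapunov's central limit theorem gives

$$Z:=\frac1\sigma\sum_i\xi_i(y_i-1)\ \longrightarrow\ \mathcal N(0,1).$$

Also $n\to\infty$, so $\|w\|^2/n\to1$ in probability. The first claim follows from $(\widehat L-L)/\sigma=nZ/\|w\|^2$. Next,

$$V=\frac n{\|w\|^2}\sum_i\frac{2\xi_i^2}{\sigma^2}y_i-\frac{2(\widehat L-L)^2}{n\sigma^2}.$$

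The sum has mean $1$ and variance at most $4\rho^2$, so $V\to1$ in probability. Lemma 3.3 and the assumptions now give $\psi_{\nu'}(s)\to s^2/2$ in probability, uniformly on bounded sets.

By convexity, $\psi_{\nu'}(\pm s)\ge s\,\psi_{\nu'}(\pm R)/R$ for $s\ge R>0$. Taking $R$ large controls the tails of (3.1). Hence $\underline F(\widehat L+\sigma z)$ and $\overline F(\widehat L+\sigma z)$ both converge in probability to

$$\frac{\int_0^\infty e^{zs-s^2/2}\,ds}{\int_{\mathbb R}e^{zs-s^2/2}\,ds}=\Phi(z).$$

Monotonicity gives the claim about the quantiles. $\square$

Since $\log r\ge2/\sqrt{\kappa+1}$, the condition $\varepsilon_m\le1$ holds whenever

$$m\ge1+\frac{\sqrt{\kappa+1}}4\Big(\log(1+\sigma)+5\log\kappa+\frac{6\log\kappa}{\sigma}\Big).\tag{3.4}$$

The dimension does not appear explicitly, in contrast with the $\log n$ dependence discussed in [8, Section 3.3]. If $a$ and $b$ are the extreme eigenvalues, then $\log\kappa\le2\rho\sigma$, and the last term in the parentheses is less than $9$.

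## 4. Lower bounds for one probe vector

The quantities $\|w\|$, $T_m$ and $\beta_m$ are functions of the moment vector

$$S(M):=(w^TM^jw)_{j=0}^{2m}=\sum_{i=1}^ny_iv_i,\qquad v_i:=(1,\mu_i,\dots,\mu_i^{2m})^T,$$

where the $y_i$ are independent $\chi_1^2$ variables. An *$m$-step rule* is any measurable function of this vector and of independent random numbers.

Let $\mathcal C(M)$ be the set of SPD matrices of size $n$ all of whose eigenvalues are eigenvalues of $M$, with arbitrary multiplicities. We require a rule to be valid only on $\mathcal C(M)$, and we measure its performance at $M$. The rule may be designed for this particular spectrum.

**Remark 4.1.** The model also covers algorithms that choose any nonzero vector $x$ independently of the matrix, for example a Rademacher vector, and inspect all of $x,Mx,\dots,M^mx$. Apply such an algorithm to $QMQ^T$, with $Q$ a Haar orthogonal matrix. The Gram matrix of the observed vectors, divided by $\|x\|^2$, is distributed as $(u^TM^{i+j}u)_{i,j}$. Given $x$ and this Gram matrix, the vectors are uniformly rotated about $x$. An $m$-step rule can therefore simulate the algorithm, and our bounds hold for it on average over $Q$.

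### 4.1. Changing the multiplicities

We first show that a sum of many independent vectors in few dimensions is insensitive to most of its terms. Call a distribution on $\mathbb R$ *admissible* if it dominates $1/100$ times Lebesgue measure on $[1,2]$. This includes every distribution that dominates half of the $\chi_1^2$ distribution. It also includes the distribution of $(1+h)y$ for $y\sim\chi_1^2$ and $|h|\le1/2$. We write $d_{\rm TV}$ for the total variation distance between distributions.

**Lemma 4.2.** *For any $v_1,\dots,v_N\in\mathbb R^d$ there are $\eta_1,\dots,\eta_N\in[0,1]$ with $\sum_i\eta_i\le Cd$ and the following properties.*

*(a) If the $Y_j$ are independent $\chi_1^2$ variables, replacing $Y_i$ by $0$ or by an independent $\chi_2^2$ variable changes the distribution of $\sum_jY_jv_j$ by at most $C\sqrt{\eta_i}$ in total variation.*

*(b) Let $\mathsf P_i,\mathsf Q_i$ be admissible distributions with equal finite means and $\int(1+y^2)\,d|\mathsf P_i-\mathsf Q_i|\le\epsilon$ for every $i$. For independent $Y_i\sim\mathsf P_i$ and $Y_i'\sim\mathsf Q_i$,*

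$$d_{\rm TV}\Big(\sum_iY_iv_i,\ \sum_iY_i'v_i\Big)\le C\epsilon d.$$

*Proof.* Fix a smooth probability density $\zeta$ supported on $[1,2]$ with $\int\zeta'^2/\zeta<\infty$, such as the normalized square of a smooth bump function. There is an absolute constant $p>0$ such that every admissible distribution dominates $p\zeta$. Thus independent admissible variables $Y_j$ can be generated as follows. Select a set $\mathcal T$ that contains each index independently with probability $p$. Draw $Y_j$ from $\zeta$ if $j\in\mathcal T$, and from the normalized remainder of its distribution otherwise. Define

$$t_i:=\min\Big\{\|c\|^2:\ v_i=\sum_{j\in\mathcal T\setminus\{i\}}c_jv_j\Big\},\qquad \eta_i:=\mathbb E[\min\{1,t_i\}],$$

with $t_i=\infty$ if there is no such representation.

For $i\in\mathcal T$, the Sherman–Morrison formula shows that $t_i/(1+t_i)$, read as $1$ if $t_i=\infty$, is the $i$th diagonal entry of the orthogonal projector onto the row space of $[v_j]_{j\in\mathcal T}$. These entries sum to at most $d$. Since $t_i$ is independent of the event $i\in\mathcal T$,

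$$\sum_i\eta_i\le2\sum_i\mathbb E\Big[\frac{t_i}{1+t_i}\Big]\le\frac{2d}{p}.$$

Let $f$ be measurable with $|f|\le1$, and put $G_i(y):=\mathbb E[f(yv_i+\sum_{j\ne i}Y_jv_j)]$. We claim that there is a number $b_i$, with $|b_i|\le C\sqrt{\eta_i}$, such that

$$|G_i(y)-G_i(0)-b_iy|\le C\eta_i(1+y^2)\qquad\text{for all }y.\tag{4.1}$$

Condition on $\mathcal T$ and on the variables with indices outside $\mathcal T$. If $t_i\le1$, adding $yv_i$ amounts to translating the product density $\Pi(x):=\prod_{j\in\mathcal T\setminus\{i\}}\zeta(x_j)$ by $yc$, where $\|c\|^2=t_i$. Under $\Pi$, the variables $s_j:=\zeta'(x_j)/\zeta(x_j)$ are independent and centered, with finite variance. The directional derivatives are

$$\frac{\partial_c\Pi}{\Pi}=\sum_jc_js_j,\qquad \frac{\partial_c^2\Pi}{\Pi}=\sum_{j\ne k}c_jc_ks_js_k+\sum_jc_j^2\frac{\zeta''(x_j)}{\zeta(x_j)}.$$

Bounding the first two sums in mean square and the last one in mean gives $\|\partial_c\Pi\|_{L^1}\le C\sqrt{t_i}$ and $\|\partial_c^2\Pi\|_{L^1}\le Ct_i$. These bound the first two derivatives in $y$ of the conditional expectation of $f$, so Taylor's formula applies with remainder at most $Ct_iy^2$. If $t_i>1$, the conditional expectation changes by at most $2$, and we take its linear term to be zero. Averaging over the conditioning proves (4.1).

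Part (a) follows by integrating (4.1). For (b), replace $Y_i$ by $Y_i'$ one index at a time. The constant and linear terms in (4.1) cancel, so step $i$ costs at most $C\epsilon\eta_i$. Summing over $i$ finishes the proof. $\square$

We now delete and duplicate eigenvalues at random, while keeping the dimension fixed. Let $p_i,q_i\in[0,1/4]$ satisfy $\sum_ip_i=\sum_iq_i=:n\epsilon$. Let $k_1,\dots,k_n$ be independent, with $k_i$ equal to $0$, $2$, $1$ with probabilities $p_i$, $q_i$, $1-p_i-q_i$. A sum of $k_i$ independent $\chi_1^2$ variables has distribution

$$\mathsf P_i:=p_i\delta_0+(1-p_i-q_i)\chi_1^2+q_i\chi_2^2,\tag{4.2}$$

where $\delta_0$ is the point mass at zero. This mixture is admissible.

**Lemma 4.3.** *There is a random matrix $M'\in\mathcal C(M)$, determined by $k_1,\dots,k_n$, such that, for independent $Y_i\sim\mathsf P_i$,*

$$d_{\rm TV}\Big(S(M'),\sum_iY_iv_i\Big)\le C\sqrt{m\epsilon},\qquad \mathbb E\Big|L(M')-L-\sum_i(k_i-1)\xi_i\Big|\le C\sigma\sqrt\epsilon.$$

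*Proof.* Form a list with $k_i$ copies of $\mu_i$. Its moment vector is distributed as $\sum_iY_iv_i$. Its length is $n+D$, where $\mathbb E[D]=0$ and $\mathbb E[D^2]\le2n\epsilon$.

If $|D|>n/2$, set $M'=M$. This event has probability at most $8\epsilon/n$. Since $\sum_i|\xi_i|\le\sigma\sqrt n$, its contribution is within both bounds.

Otherwise, call a copy of $\mu_i$ *central* if $|\xi_i|\le4\sigma/\sqrt n$. At most $n/32$ indices violate this inequality, so at most $n/16$ entries of the list are not central. Hence at least $7n/16$ entries are central. Lemma 4.2, applied to the current list with $d=2m+1$, gives a central entry with $\eta\le Cm/n$. Delete it if the list is too long, and duplicate it if the list is too short.

Repeat this $|D|$ times; the counts above remain valid throughout. Each step changes the distribution of the moment vector by at most $C\sqrt{m/n}$. It changes the sum of the $\xi$'s over the list by at most $4\sigma/\sqrt n$.

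Let $M'$ be the diagonal matrix formed from the final list. The sum of the $\xi$'s is initially $\sum_i(k_i-1)\xi_i$, because $\sum_i\xi_i=0$, and it is finally $L(M')-L$. Both bounds now follow from $\mathbb E|D|\le\sqrt{2n\epsilon}$. $\square$

### 4.2. A bound for every spectrum

**Theorem 4.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $M$ be any SPD matrix of size $n\ge\max\{n_0,m^2\}$ that is not a multiple of the identity. Suppose that an $m$-step rule returns an interval $\mathcal I$ that contains $L(M')$ with probability at least $0.9$ on every input $M'\in\mathcal C(M)$. Then, on input $M$,*

$$\mathbb P\big(|\mathcal I|\ge c\sigma\big)\ge0.4.$$

*Proof.* It suffices to find a random $M'\in\mathcal C(M)$ with

$$d_{\rm TV}\big(S(M'),S(M)\big)\le0.35,\qquad \mathbb P\big(|L(M')-L|\ge c\sigma\big)\ge0.95.\tag{4.3}$$

Indeed, on input $M'$ the interval then contains a point at distance at least $c\sigma$ from $L$ with probability at least $0.85$. On input $M$ it does so with probability at least $0.5$, and it contains $L$ with probability at least $0.9$. We distinguish two cases, separated by an absolute constant $\rho_0$ chosen below.

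*Case 1: $\rho<\rho_0$.* Write $\xi_i^+:=\max\{\xi_i,0\}$. Assume that $\sum_i(\xi_i^+)^2\ge\sigma^2/4$; otherwise the same argument applies to the negative parts. For a small absolute constant $\theta>0$, take

$$q_i:=\frac{\theta\xi_i^+}{\sigma},\qquad p_i:=\epsilon:=\frac1n\sum_jq_j\le\frac\theta{\sqrt n},$$

and let $M'$ be given by Lemma 4.3. Note that $m\epsilon\le\theta$.

Choose a bounded function $R$ with $\mathbb E[R(y)]=1$ and $\mathbb E[yR(y)]=0$ for $y\sim\chi_1^2$. A function with one suitable value on $[0,1]$ and another on $(1,\infty)$ will do. Let $\mathsf Q_i$ be obtained from (4.2) by replacing $\delta_0$ with the signed measure $R\,d\chi_1^2$. Its density with respect to $\chi_1^2$ is

$$1+q_i\big(\sqrt{\pi y/2}-1\big)+\epsilon\big(R(y)-1\big).$$

For small $\theta$ this is at least $1/2$. Thus $\mathsf Q_i$ is an admissible distribution with the same mean as $\mathsf P_i$. By Lemma 4.2(b), replacing every $\mathsf P_i$ by $\mathsf Q_i$ costs at most $Cm\epsilon\le C\theta$ in total variation.

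The chi-squared divergence of $\bigotimes_i\mathsf Q_i$ from $\bigotimes_i\chi_1^2$ is at most

$$\exp\Big(C\sum_i(q_i^2+\epsilon^2)\Big)-1\le C\theta^2,$$

so their total variation distance is at most $C\theta$. Together with Lemma 4.3, this gives $d_{\rm TV}(S(M'),S(M))\le C\sqrt\theta$. Fix $\theta$ so that this is at most $0.35$.

The sum $\sum_i(k_i-1)\xi_i$ has mean $\sum_iq_i\xi_i\ge\theta\sigma/4$ and variance at most $(\theta\rho_0+\epsilon)\sigma^2$. It differs from $L(M')-L$ by at most $C\sigma n^{-1/4}$ in mean. For $\rho_0$ small and $n_0$ large, Chebyshev's and Markov's inequalities give $L(M')-L\ge\theta\sigma/8$ with probability at least $0.95$.

*Case 2: $\rho\ge\rho_0$.* Duplicate an eigenvalue with the largest $|\xi_i|$. This changes the distribution of the moment vector by at most $d_{\rm TV}(\chi_1^2,\chi_2^2)<0.31$. Then delete one central entry as in the proof of Lemma 4.3, at a further cost of at most $C\sqrt{m/n}\le Cn^{-1/4}$. The resulting matrix satisfies $|L(M')-L|\ge(\rho_0-4/\sqrt n)\sigma$.

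For $n_0$ large, (4.3) holds in both cases with $c=\min\{\theta/8,\rho_0/2\}$. $\square$

Some restriction on $m$ is necessary: if the eigenvalues are simple, then $\det T_n=\det M$ almost surely.

### 4.3. The sharp condition for one probe to be enough

When $m\rho\to0$, we can shift the log-determinant by any fixed multiple $\Delta$ of $\sigma$. The shift is asymptotically no easier to detect than a shift by $\Delta$ in the mean of one standard normal variable.

**Lemma 4.5.** *Suppose that $m\rho\to0$. For every fixed $\Delta\in\mathbb R$ there are random matrices $M_\Delta\in\mathcal C(M)$, with $M_0=M$, such that*

$$L(M_\Delta)=L+\sigma\big(\Delta+o_{\mathbb P}(1)\big)$$

*and the following holds. Write $\mathbb P_\Delta$ for probabilities on input $M_\Delta$. For all real $\Delta,\Delta',x$ and all sequences of events $E$ determined by $m$-step rules,*

$$\limsup\mathbb P_\Delta(E)\le\Phi(x)\quad\Longrightarrow\quad\limsup\mathbb P_{\Delta'}(E)\le\Phi(x+|\Delta-\Delta'|),\tag{4.4}$$

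$$|\mathbb P_\Delta(E)-\mathbb P_{\Delta'}(E)|\le2\Phi(|\Delta-\Delta'|/2)-1+o(1).\tag{4.5}$$

*Proof.* Set $h_i:=2\Delta\xi_i/\sigma$. Then

$$\sum_ih_i=0,\qquad \sum_ih_i^2=2\Delta^2,\qquad \sum_ih_i\xi_i=\Delta\sigma,\qquad \max_i|h_i|=2|\Delta|\rho\to0.$$

Apply Lemma 4.3 with $q_i=\max\{h_i,0\}$ and $p_i=\max\{-h_i,0\}$, so that $\epsilon\le2|\Delta|\rho$. Call the resulting matrix $M_\Delta$. The sum $\sum_i(k_i-1)\xi_i$ has mean $\Delta\sigma$ and variance at most $|\Delta|\rho\sigma^2$. This proves the first claim.

Let $\mathsf Q_i$ be the distribution of $(1+h_i)y_i$. Both $\mathsf P_i$ and $\mathsf Q_i$ have mean $1+h_i$. Each differs from $\chi_1^2$ by at most $C|h_i|$ in the weighted norm of Lemma 4.2(b). For $\mathsf P_i$ this is clear from (4.2), and for $\mathsf Q_i$ it follows by differentiating the density in $h_i$. Since $m\rho\to0$, Lemmas 4.2 and 4.3 give

$$d_{\rm TV}\Big(S(M_\Delta),\sum_i(1+h_i)y_iv_i\Big)\to0.$$

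Consequently $\mathbb P_\Delta(E)=\mathbb E_0[\mathbf 1_E\Lambda_\Delta]+o(1)$, where

$$\Lambda_\Delta:=\prod_i(1+h_i)^{-1/2}\exp\Big(\frac{h_iy_i}{2(1+h_i)}\Big),\qquad \mathbb E_0[\Lambda_\Delta]=1.$$

A Taylor expansion gives $\log\Lambda_\Delta=\Delta Z-\Delta^2/2+o_{\mathbb P}(1)$. Here $Z$ is the variable from the proof of Theorem 3.4, which is asymptotically standard normal because $\rho\to0$.

For any $c>0$,

$$\mathbb P_{\Delta'}(E)-c\,\mathbb P_\Delta(E)\le1-\mathbb E_0[\min\{\Lambda_{\Delta'},c\Lambda_\Delta\}]+o(1).$$

By Fatou's lemma, the upper limit of the right-hand side is at most $\int(f_{\Delta'}-cf_\Delta)^+$, where $f_\Delta$ is the $\mathcal N(\Delta,1)$ density. Taking $c=1$ gives (4.5).

For (4.4), we may assume $\Delta\ne\Delta'$. Choose $c$ so that the half-line $\{f_{\Delta'}>cf_\Delta\}$ has $\mathcal N(\Delta,1)$-probability $\Phi(x)$. The integral then equals $\Phi(x+|\Delta-\Delta'|)-c\,\Phi(x)$, and (4.4) follows. $\square$

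A *$(\tau,\delta)$-detector* is an $m$-step rule that either abstains or returns a number. We require that, on every input $M'\in\mathcal C(M)$, the probability of returning a number farther than $\tau$ from $L(M')$ is at most $\delta$. Algorithm 1 is an example.

**Theorem 4.6.** *Suppose that $m\rho\to0$, and fix $\alpha,\delta\in(0,1)$.*

*(a) Let $U$ be an $m$-step rule with $\mathbb P(U\ge L(M'))\ge\alpha$ on every input $M'\in\mathcal C(M)$. Then, on input $M$,*

$$\liminf\mathbb P(U\ge L+x\sigma)\ge\Phi(z_\alpha-x)\qquad\text{for every }x\ge0.$$

*The symmetric statement holds for lower confidence limits.*

*(b) If $\tau/\sigma\to\gamma<z_{1-\delta/2}$, every $(\tau,\delta)$-detector satisfies $\liminf\mathbb P(\text{abstain})>0$ on input $M$.*

*(c) Suppose also that the spectrum lies in $[a,b]$, with $\varepsilon_m\to0$ and $\log\kappa=O(\sigma)$. Then $\overline L_\alpha$ attains the bound in (a) for every $x\ge0$. If $\tau/\sigma\to\gamma>z_{1-\delta/2}$, the probability that Algorithm 1 abstains on input $M$ tends to zero.*

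*Proof.* (a) Fix $\Delta>x$ and let $E:=\{U<L+x\sigma\}$. By Lemma 4.5, $L(M_\Delta)>L+x\sigma$ with probability tending to one. Hence

$$\limsup\mathbb P_\Delta(E)\le1-\alpha=\Phi(-z_\alpha).$$

By (4.4), $\limsup\mathbb P_0(E)\le\Phi(\Delta-z_\alpha)$. Let $\Delta$ decrease to $x$. For lower limits, use negative shifts.

(b) Suppose that, along a subsequence, the probability of abstaining tends to zero under $\mathbb P_0$. Letting $x\to-\infty$ in (4.4) shows that it also tends to zero under every $\mathbb P_\Delta$.

Fix $\gamma'\in(\gamma,z_{1-\delta/2})$ and put $\Delta_j:=2j\gamma'$. Let $E_j$ be the event that the detector returns a number at most $L+(2j+1)\gamma'\sigma$. On input $M_{\Delta_{j+1}}$, it returns a number within $\tau$ of the true value with probability at least $1-\delta-o(1)$. Since $\gamma<\gamma'$, this implies

$$\mathbb P_{\Delta_{j+1}}(E_{j+1}\setminus E_j)\ge1-\delta-o(1).$$

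Using $E_j\subset E_{j+1}$ and (4.5), we obtain

$$\mathbb P_{\Delta_{j+1}}(E_{j+1})\ge\mathbb P_{\Delta_j}(E_j)+(1-\delta)-\big(2\Phi(\gamma')-1\big)-o(1).$$

The increment $(1-\delta)-(2\Phi(\gamma')-1)$ is positive and independent of $j$. After a fixed number of steps, some probability exceeds one, a contradiction.

(c) Validity on $\mathcal C(M)$ follows from Corollary 3.1. By Theorem 3.4(b), $(\overline L_\alpha-L)/\sigma$ converges in distribution to $\mathcal N(z_\alpha,1)$, and $|\mathcal I_m|/\sigma\to2z_{1-\delta/2}$ in probability. $\square$

## 5. Consequences for the preconditioned strategies

**The ideal preconditioner.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. Let $P_\ell$ be the identity plus a best rank-$\ell$ approximation of $A$, as in [8, Section 2]. The preconditioned matrix is the identity on the known leading eigenspace. We take as $M$ its restriction to the orthogonal complement, which has dimension $n-\ell$. Then

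$$\sigma^2=2\sum_{i>\ell}\log^2(1+\lambda_i)-\frac2{n-\ell}\Big(\sum_{i>\ell}\log(1+\lambda_i)\Big)^2.$$

The first term is the mean squared error found in [8]. Changing the multiplicities of the trailing eigenvalues leaves $P_\ell$ an ideal preconditioner. Theorems 4.4 and 4.6, with $n-\ell$ in place of $n$, therefore apply even to rules that know $P_\ell$.

For example, let $\lambda_i=100\,i^{-2}$, the algebraically decaying test spectrum of [8]. Let $\ell\to\infty$ and $n/\ell\to\infty$. Then

$$\sigma\sim100\sqrt{2/3}\,\ell^{-3/2},\qquad \rho\sim\sqrt{3/(2\ell)}.$$

With $[a,b]=[1,1+\lambda_\ell]$, all the assumptions of Theorem 4.6 hold if $m\to\infty$ and $m=o(\sqrt\ell)$. In this range, the threshold for the tolerance that one probe can certify is asymptotically

$$100\sqrt{2/3}\;z_{1-\delta/2}\;\ell^{-3/2}.$$

**The Nyström preconditioner.** Here $M\succeq I$ [8, Section 3.1], and the probe is independent of the sketch. Conditioning on the sketch and using Remark 3.2 gives an interval for $\log\det(A+I)$ with coverage at least $1-\delta-\delta'$. This holds for every $A$, $\ell$ and $m$, and needs no spectral information. It uses the same $\ell+m$ products with $A$ as the one-sample strategy. Under their stated assumptions, the lower bounds apply to each realization of $M$, for rules whose guarantee rests on the Lanczos run alone.

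## 6. Conclusions

With exact quadratic forms, one probe vector gives an exact confidence interval for a log-determinant. Given spectral bounds, a finite Lanczos run gives a conservative version. For large $n$, a fixed confidence level of at least $90\%$, and $m\le\sqrt n$ satisfying (3.4), its expected length is optimal up to a constant on every spectrum, among methods based on that run. When $m\rho\to0$ and the quadrature error is negligible, the threshold for certification is $z_{1-\delta/2}\,\sigma$.

We have not determined the optimal constant when a few eigenvalues dominate $\sigma$, or the optimal length when $m$ lies between $\sqrt n$ and $n$. The behavior of Algorithm 1 in floating-point arithmetic also remains to be studied.

## References

[1] Z. Bai, M. Fahey, and G. Golub. Some large-scale matrix computation problems. *J. Comput. Appl. Math.*, 74, 1996.

[2] V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22, 2016.

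[3] J. Chen and Y. Saad. A posteriori error estimate for computing tr(f(A)) by using the Lanczos method. arXiv:1802.04928, 2018.

[4] T. Chen, T. Trogdon, and S. Ubaru. Analysis of stochastic Lanczos quadrature for spectrum approximation. *ICML*, 2021.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71, 2024.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[7] A. Cortinovis and D. Kressner. On randomized trace estimates for indefinite matrices with an application to determinants. *Found. Comput. Math.*, 22, 2022.

[8] A. Cortinovis and D. Toni. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778, 2026.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842, 2026.

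[10] J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.*, 20, 1983.

[11] R. A. Fisher. Two new properties of mathematical likelihood. *Proc. Roy. Soc. A*, 144, 1934.

[12] D. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numer. Math.*, 56, 1989.

[13] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[14] E. Hallman. Extremal bounds for Gaussian trace estimation. arXiv:2411.15454, 2024.

[15] J. S. Liu and C. Sabatti. Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika*, 87, 2000.

[16] M. Madhavan, A. Alexanderian, and A. K. Saibaba. FlexTrace: Exchangeable randomized trace estimation for matrix functions. arXiv:2603.05721, 2026.

[17] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

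[18] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[19] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[20] K. Wimmer, Y. Wu, and P. Zhang. Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112, 2014.
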